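# A First-Moment Proof for Active Approximately Metric-Fair Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao and Lan [2022] state that an active learner attains approximate metric-fairness (AMF) with bias $\varepsilon$ from $O(\log\frac1\varepsilon)$ labels whenever a certain coefficient is bounded. We give a short proof of this bound: each round halves the *expected* worst bias of the feasible models, and Markov's inequality is applied once at the end. No concentration inequality or union bound is needed. The original proof uses two conditions that its statement omits, one on sampling and one on generalization. We state both, and show that the theorem is false if either is dropped. We also prove the bound when queries depend only on the current model.

## 1 INTRODUCTION

A model is individually fair if it treats similar people similarly. Approximate metric-fairness allows this requirement to fail on an $\varepsilon$ fraction of pairs, and standard passive bounds need $O(1/\varepsilon^2)$ labels to guarantee it. The main result of Cao and Lan [2022, Theorem 4.2] is that $O(\log\frac1\varepsilon)$ actively chosen labels suffice if their counter AMF coefficient is bounded.

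Their proof first builds a high-probability passive guarantee. This takes a Rademacher calculation, a concentration bound, and a passage from all pairs to close pairs and back. The guarantee is then used to halve a region of potential unfairness in every round. Making all rounds succeed together calls for a union bound, which puts a $\log\log\frac1\varepsilon$ term in the batch size.

We observe that no individual round has to succeed. The coefficient gives a *linear* inequality between the mass of that region and the worst bias, and a linear inequality can be averaged. A passive bound in expectation is therefore enough. The complete proof consists of Lemma 3.3 and Theorem 4.2, and its batch size depends on neither $\varepsilon$ nor the confidence level.

The statement requires care, because **read literally, the printed theorem is false**. We prove it with the two conditions that its proof uses.

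1. *Each batch consists of i.i.d. pairs.* The original proof treats a batch as an i.i.d. sample from the pairs on which some feasible model is unfair. The pseudocode instead pairs new instances with already labeled ones. That rule can fail (Example 4.5).
2. *The training constraint generalizes at the test threshold.* The original proof applies at threshold $\beta$ a passive bound that loses a margin. One must either train with that margin or bound the complexity of the violation sets, and we cover both options. With neither, every query rule can fail (Example 4.4).

The coefficient, the conclusion and the rate are unchanged.

Section 2 reviews earlier work. Section 3 gives the passive bound, and Section 4 gives the main proof and the counterexamples. Section 5 discusses implementation, including a case where the printed query rule does work.

## 2 BACKGROUND

### 2.1 FAIRNESS IN MACHINE LEARNING

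Dwork et al. [2012] defined individual fairness by a Lipschitz condition. Yona and Rothblum [2018] introduced its approximate version and studied generalization through Rademacher complexity. We use the formulation of Cao and Lan [2022]. Replacing a violation indicator by a ramp is a standard device, which we take from these two papers.

### 2.2 ACTIVE LEARNING

Querying where the surviving hypotheses disagree goes back to Cohn et al. [1994]. The disagreement coefficient and the halving analysis based on it are due to Hanneke [2007, 2014], and our proof keeps that geometric step. Decay of the expected disagreement mass appears in Huang et al. [2019], where it is deduced from a probability bound for each epoch.

The shortest related argument we know is that of Kupavskii and Zhivotovskiy [2017, Theorem 2]. They construct small $\varepsilon$-nets for VC classes by applying the $\varepsilon$-net theorem at each dyadic scale. Their sampling regions are fixed in advance, so the result concerns a different procedure. We borrow their dyadic grouping in Theorem 4.3. There we also use the fact that a consistent model has little error inside a previously sampled error region, which Głuch and Urbanke [2021] use in a boosting algorithm.

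### 2.3 FAIRNESS IN ACTIVE LEARNING

Shen et al. [2022] study metric-fair active learning of halfspaces. For the general theorem of Cao and Lan [2022], we know of no earlier proof besides their own.

## 3 APPROXIMATE METRIC-FAIRNESS

Let $H$ be a class of real-valued models on a metric space $(X,d)$ with distribution $D$, and put $P=D\times D$. As usual, all sets and suprema below are assumed measurable. Fix $\alpha,\beta>0$. Call a pair $z=(x,x')$ *close* if $d(x,x')\le\alpha$, and write $g_h(z)=h(x)-h(x')$. The *violation set* and the *bias* of $h$ are

$$E_h=\{z \text{ close}:\ |g_h(z)|>\beta\},\qquad \Delta(h)=P(E_h).$$

A model is $(\alpha,\beta,\varepsilon)$-AMF if $\Delta(h)\le\varepsilon$.

**Definition 3.1.** Fix a margin $\gamma\in[0,\beta]$. A model $h$ *passes* a close pair $z$ if $|g_h(z)|\le\beta-\gamma$. It is *feasible* for a labeled set $L$ if it passes every close pair in $L\times L$. The *AMF learner* returns a feasible model of least empirical loss.

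The original learner has $\gamma=0$. Our upper bounds use only the feasibility of the returned model. Like Cao and Lan, we work in the realizable case, where a feasible model almost surely exists in every round. For instance, it suffices that $H$ contain a constant.

### 3.1 A GENERALIZATION GUARANTEE IN EXPECTATION

For a function class $F$ and a distribution $Q$, let

$$\mathcal R_m(F;Q)=\mathbb E\sup_{f\in F}\frac1m\sum_{i=1}^m\sigma_if(z_i),$$

where the $z_i$ are i.i.d. from $Q$ and the $\sigma_i$ are independent uniform signs.

**Assumption 3.2.** One of the following holds, with the same constant $c$ for all $m$ and $Q$.

- (a) $\gamma>0$ and $\mathcal R_m(H;Q)\le c/\sqrt m$. In this case put $K=4c/\gamma$.
- (b) $\gamma=0$ and $\mathcal R_m(\{\mathbb I_{E_h}:h\in H\};Q)\le c/\sqrt m$. In this case put $K=2c$.

The complexity bound in (a) is that of Cao and Lan, who likewise use one $c$ for all the conditional distributions that arise. The term $32c/\beta$ in their batch size corresponds to the margin $\gamma=\beta/2$.

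Case (b) leaves their learner unchanged. It holds when the sets $E_h$ have finite VC dimension [Vershynin, 2018, Section 8.3], as they do for linear and random Fourier feature models.

We use two textbook inequalities, both of which also underlie the original proof [Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9]. *Symmetrization* states that, for a bounded class $F$,

$$\mathbb E\sup_{f\in F}\Big(\mathbb E_Qf-\frac1m\sum_{i=1}^mf(z_i)\Big)\le2\mathcal R_m(F;Q).$$

*Contraction* states that $\mathcal R_m(\phi\circ F;Q)\le\rho\,\mathcal R_m(F;Q)$ for any class $F$ and any $\rho$-Lipschitz $\phi:\mathbb R\to\mathbb R$.

**Lemma 3.3.** *Let $z_1,\dots,z_k$ be i.i.d. from a distribution $Q$ on close pairs. Let $W$ be the set of models passing all of them, assumed almost surely nonempty. Under Assumption 3.2,*

$$\mathbb E\sup_{h\in W}Q(E_h)\le K/\sqrt k.$$

*Proof.* In case (a), let $f_h=\phi\circ g_h$, where $\phi(s)=\min\{1,(|s|-\beta+\gamma)_+/\gamma\}$. In case (b), let $f_h=\mathbb I_{E_h}$. In both cases $f_h\ge\mathbb I_{E_h}$, and $f_h$ vanishes on the sample when $h\in W$. Hence

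$$\mathbb E\sup_{h\in W}Q(E_h)\le\mathbb E\sup_{h\in H}\Big(\mathbb E_Qf_h-\frac1k\sum_{i=1}^kf_h(z_i)\Big)\le2\mathcal R_k(\{f_h\};Q).$$

This settles (b). For (a), apply contraction and split the supremum over the two terms of $g_h$. With $Q_1,Q_2$ the marginals of $Q$,

$$2\mathcal R_k(\{f_h\};Q)\le\frac2\gamma\big(\mathcal R_k(H;Q_1)+\mathcal R_k(H;Q_2)\big)\le\frac{4c}{\gamma\sqrt k}.\qquad\square$$

## 4 ACTIVE AMF LEARNING

For $W\subseteq H$, let $\mathcal C(W)=\bigcup_{h\in W}E_h$.

**Definition 4.1** (Cao and Lan [2022]). The *counter AMF coefficient* is

$$\sup_{r>0}\frac{P\big(\mathcal C(\{h\in H:\Delta(h)\le r\})\big)}{r}.$$

If the coefficient is at most $\xi$, then every nonempty $W\subseteq H$ satisfies

$$P(\mathcal C(W))\le\xi\sup_{h\in W}\Delta(h),\tag{1}$$

as one sees by letting $r$ decrease to the supremum on the right.

---

**Algorithm 1** Active AMF Learning

**Input:** a labeled set $L$, a class $H$, a batch size $k$, and unlabeled draws from $D$.

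1. Let $V$ be the set of models feasible for $L$. Obtain $h\in V$ from the AMF learner.
2. Set $A=\mathcal C(V)$. If $P(A)=0$ or the stopping criterion holds, return $h$.
3. Draw $k$ pairs independently from $P(\cdot\mid A)$.
4. Label their endpoints, add them to $L$, and go to Step 1.

---

A *round* is one execution of Steps 3 and 4. It costs at most $2k$ labels.

**Theorem 4.2.** *Suppose Assumption 3.2 holds and the counter AMF coefficient is at most $\xi$. Fix a positive integer $k\ge(2\xi K)^2$. For $\varepsilon,\delta\in(0,1)$, stop Algorithm 1 after $T=\lceil\log_2\frac1{\varepsilon\delta}\rceil$ rounds. With probability at least $1-\delta$, every feasible model, and hence any returned model, satisfies $\Delta(h)\le\varepsilon$. The number of labels requested is at most*

$$2kT=O\big(\log\tfrac1\varepsilon+\log\tfrac1\delta\big).$$

*Proof.* Let $V_q$ be the feasible set after $q$ rounds, and let $r_q=\sup_{h\in V_q}\Delta(h)$. If $P(\mathcal C(V_q))=0$, then $r_q=0$, and we set all later values to zero.

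Otherwise, condition on the first $q$ rounds and put $Q=P(\cdot\mid\mathcal C(V_q))$. Every $h\in V_{q+1}$ belongs to $V_q$, so $E_h\subseteq\mathcal C(V_q)$. By (1),

$$\Delta(h)=P(\mathcal C(V_q))\,Q(E_h)\le\xi r_q\,Q(E_h).$$

Every such $h$ also passes the $k$ new pairs, so Lemma 3.3 gives

$$\mathbb E[r_{q+1}\mid\text{first $q$ rounds}]\le\xi r_qK/\sqrt k\le r_q/2.$$

Thus $\mathbb E\,r_T\le2^{-T}\le\varepsilon\delta$, and Markov's inequality gives $\Pr\{r_T>\varepsilon\}\le\delta$. $\square$

This completes the proof of the main theorem. The remaining results concern the formulation of the algorithm.

The region $\mathcal C(V)$ is the one analyzed in the original proof, whereas the original pseudocode looks only for violations of the current model. Those violations lie in $\mathcal C(V)$ but need not be distributed as $P(\cdot\mid\mathcal C(V))$, so the halving argument does not apply to them. A counting argument gives the same rate in $\varepsilon$.

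**Theorem 4.3.** *Suppose Assumption 3.2 holds and the coefficient is at most an integer $\xi\ge1$. Run Algorithm 1 with $A=E_h$ and $k\ge(32\xi K)^2$, stopping when $\Delta(h)\le\varepsilon$. With probability at least $1-\delta$, it stops within*

$$T=12\xi\lceil\log_2\tfrac1\varepsilon\rceil+3\lceil\log_2\tfrac1\delta\rceil$$

*rounds.*

*Proof.* Call a round with model $h$ *good* if every model $h'$ feasible after it satisfies $P(E_{h'}\cap E_h)\le\Delta(h)/(16\xi)$. By Lemma 3.3 and Markov's inequality, each round is good with probability at least $1/2$ given the past.

Suppose $4\xi$ good rounds had models with bias in the same interval $(r,2r]$. Each of their violation sets meets each earlier one in mass at most $r/(8\xi)$, so it adds more than $r/2$ to their union. The union then has mass greater than $2\xi r$, contradicting (1). Since $\lceil\log_2\frac1\varepsilon\rceil$ such intervals cover $(\varepsilon,1]$, a run has fewer than $M=4\xi\lceil\log_2\frac1\varepsilon\rceil$ good rounds.

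Let $G$ count the good rounds among the first $T$, also counting any that are not executed because the algorithm has stopped. Successive conditioning gives $\mathbb E\,2^{-G}\le(3/4)^T\le2^{-T/3}$. If all $T$ rounds are executed, then $G<M$. By Markov's inequality, this has probability at most $2^{M-T/3}\le\delta$. $\square$

### 4.1 THE TWO CONDITIONS CANNOT BE DROPPED

The *printed rule* of Cao and Lan selects unlabeled instances $u$ such that $(u,u')\in E_h$ for some $u'\in L$. They assume that such an instance is available until convergence. Both examples below satisfy this assumption with an unlimited pool. They are also realizable, have a bounded coefficient, and have Rademacher complexity $O(1/\sqrt m)$.

To check the last property, suppose each point lies in at most two sets of a family $\mathcal G$. For any fixed sample,

$$\mathbb E_\sigma\sup_{G\in\mathcal G}\Big|\sum_i\sigma_i\mathbb I_G(z_i)\Big|\le\Big(\sum_{G\in\mathcal G}\sum_i\mathbb I_G(z_i)\Big)^{1/2}\le\sqrt{2m}.$$

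Hence the linear combinations of these indicators whose coefficients have absolute sum at most $b$ satisfy, under every distribution,

$$\mathcal R_m\le b\sqrt{2/m}.\tag{2}$$

**Example 4.4.** *With $\gamma=0$ and a Rademacher bound on $H$ alone, every query rule can fail.*

*Proof.* Let $D$ be uniform on $[0,1]$ and let $d(x,x')=\alpha|x-x'|$, so all pairs are close. Put $I=[0,\frac12]$, and use labels $y=\beta\mathbb I_I$ with squared loss. Let $H$ consist of $0$ and the models

$$h_F=\beta\,\mathbb I_I+\frac{\beta}{1+|F|}\,\mathbb I_{I\setminus F},\qquad F\subset I\text{ finite}.$$

Bound (2) applies with $b=3\beta$, using $I$ and the singletons. The violations of $h_F$ are exactly the pairs with one endpoint in $I\setminus F$ and the other outside $I$. Thus $\Delta(h_F)=\frac12$ for every $F$, and the coefficient equals $1$.

Let $L$ be any finite set meeting both $I$ and its complement. The model $h_{L\cap I}$ is feasible with zero loss, while $0$ has positive loss. So the learner returns some $h_F$, with bias $\frac12$, however $L$ was chosen. Every $u\in I\setminus F$ remains eligible under the printed rule. $\square$

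**Example 4.5.** *The printed rule can fail under either case of Assumption 3.2.*

*Proof.* Let $X$ consist of a cluster $\{a_1,a_2,\dots\}$ and clusters $\{b_j,b_j'\}$ for $j\ge1$. Distinct points are at distance $\alpha$ within a cluster and $2\alpha$ otherwise. Put $D(a_i)=2^{-i-1}$ and $D(b_j)=D(b_j')=2^{-j-2}$. Use zero labels and squared loss. Let $H$ consist of $0$ and the models $h_{ij}=2\beta\,\mathbb I_{\{a_i,b_j\}}$.

The violation set of $h_{ij}$ is the disjoint union of two sets:

- $G_i$, the close pairs with exactly one endpoint equal to $a_i$, of mass between $2^{-i-2}$ and $2^{-i-1}$;
- $G_j'=\{(b_j,b_j'),(b_j',b_j)\}$, of mass $2^{-2j-3}$.

Summing geometric series, those sets $G_i,G'_j$ of mass at most $r$ have total mass at most $4r+\frac43r$. So the coefficient is at most $6$. Bound (2) applies to $H$ with $b=4\beta$, and to the violation indicators with $b=2$.

Take a finite initial set $L$ meeting the first cluster, and fix a cluster $\{b_j,b'_j\}$ that it misses. In every round the learner may return some $h_{ij}$ with $a_i\notin L$, since this model vanishes on $L$. The only eligible instance is then $a_i$. Hence the missed cluster is never labeled, and the bias stays above $2^{-2j-3}$ forever. $\square$

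A random initial set of size $n=O(\log\frac1\varepsilon)$ does not help here. For the largest $j$ with $2^{-2j-3}>\varepsilon$, it meets $\{b_j,b_j'\}$ with probability only $O(n\sqrt\varepsilon)$.

## 5 IMPLEMENTATION

Step 3 can be carried out by rejection sampling on unlabeled pairs. In Theorem 4.3 this requires only evaluations of the current model, and each accepted pair takes fewer than $1/\varepsilon$ draws on average. The stopping test of that theorem depends on $D$ but on no labels. Theorem 4.2 uses a preset number of rounds instead.

The printed rule is convenient because it searches only the neighbors of $L$. It can be justified when there is a margin and the class is totally bounded in the supremum norm.

**Proposition 5.1.** *Let $\gamma>0$, and suppose that at most $N$ models in $H$ can have pairwise supremum distance greater than $\gamma/2$. Suppose the printed rule finds an instance whenever $\Delta(h)>\varepsilon$. Then it reaches a model with $\Delta(h)\le\varepsilon$ after at most $N$ rounds.*

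*Proof.* After a round with model $h$, the set $L\times L$ contains a close pair $z$ with $|g_h(z)|>\beta$. Every later model $h'$ has $|g_{h'}(z)|\le\beta-\gamma$, so $\|h-h'\|_\infty>\gamma/2$. Hence there are at most $N$ rounds. $\square$

This applies to norm-bounded linear models on bounded finite-dimensional features, including random Fourier features.

## 6 CONCLUSION

The logarithmic label complexity of active AMF learning follows from the recursion $\mathbb E\,r_{q+1}\le\frac12\mathbb E\,r_q$. Working with expectations removes the high-probability passive theorem and the division of confidence among rounds. The bound also holds for queries drawn from the current model's violations, and it fails if either condition implicit in the original proof is omitted.
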